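\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\fnp}{\mathrm{FNP}}
\newcommand{\risk}{\mathrm{risk}}

\title{Distribution-Free Sequential Multiple Testing at the Oracle Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stream of hypotheses, each of which has to be accepted or rejected on arrival. Chen and Arias-Castro showed that, with a known null distribution, the LORD procedure has vanishing risk (FDR plus FNR) above the static selection boundary of a sparse location mixture. We propose a procedure that only needs the null statistics to be symmetric, and that controls the FDR at all times in finite samples. In generalized Gaussian mixtures, at a fixed nominal level and with no knowledge of the noise, the signal or the horizon, its risk is $1+o(1)$ times that of the best static procedure knowing all three, as long as that procedure makes polynomially many errors. For stronger signals it has the best exponent available to a distribution-free online method. We also obtain the exact limiting risk on the boundary, and an oracle inequality for arbitrarily placed signals and dependent noise, whose $\log\log n$ remainder is shown to be unavoidable.
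\end{abstract}

\section{Introduction}

In online multiple testing, hypotheses $\HH_1,\HH_2,\dots$ come with test statistics $X_1,X_2,\dots$, and an irrevocable decision on $\HH_i$ is due before $X_{i+1}$ is revealed. \citet{CA} asked how much power this constraint costs when signals are rare. In their model, a fraction $n^{-\beta}$ of the first $n$ statistics is shifted by $(\gamma r\log n)^{1/\gamma}$, where $\gamma\ge1$ is the tail exponent of a known null distribution. Their main theorem says that the LORD procedure of \citet{JM15}, run with levels proportional to $i^{-\nu}$ for some $\nu>1$, misses a vanishing fraction of the signals when $r>\nu\beta$. Thus the static boundary $r=\beta$ can be reached online.

That theorem does not say how small the risk is, does not cover the boundary itself, and requires exact P-values. We address all three points with one procedure, which is given no P-values and whose only parameter, in its default form, is the FDR level $q$. In the normal model, with $q$ fixed and $\kappa=(r-\beta)^2/(4r)$, the results are as follows.
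\begin{itemize}
\item If $r>\beta$, the risk is at most $n^{-\min(\kappa,1-\beta)+o(1)}$, wherever the signals are placed. For $q<1/2$, no distribution-free online procedure has a better exponent. LORD, tuned as in \citep{CA}, has risk $n^{-o(1)}$.
\item If moreover $\kappa<1-\beta$, then in the mixture model the ratio of the risk to the smallest risk of any static procedure tends to $1$.
\item If the shift is $\sqrt{2\beta\log n}+b$, the risk in the mixture model tends to the normal tail probability $\bar\Phi(b)$, which is again the static optimum.
\end{itemize}

\subsection{The risk of a multiple testing procedure}

Let $\F$ be the set of indices of the false null hypotheses, which we call signals, and let $\F_n=\F\cap\{1,\dots,n\}$. For a given procedure, write $D_n$, $V_n$ and $M_n$ for the numbers of rejections, of false rejections and of missed signals among the first $n$ hypotheses. With $0/0=0$, set
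\[
\fdp_n=\frac{V_n}{D_n},\qquad \fnp_n=\frac{M_n}{|\F_n|}.
\]
Their expectations are the false discovery rate $\fdr_n$ \citep{BH} and the false non-discovery rate $\fnr_n$. As in \citep{CA}, performance is measured by
\[
\risk_n=\fdr_n+\fnr_n .
\]
Procedures may be randomized. An \emph{online} procedure is a single rule for the infinite stream, deciding on $\HH_i$ from $X_1,\dots,X_i$. A \emph{static} procedure may use all of $X_1,\dots,X_n$ for each decision.

\subsection{More related work}

The static problem is well understood. \citet{AC} showed that the boundary $r=\beta$ is attained by the Benjamini--Hochberg (BH) method, and also by the method of \citet{BC}, which only assumes symmetric nulls. \citet{RRJW} found the optimal exponent $\kappa$ among threshold procedures, and showed that these two methods attain it when the level is tuned to $(\beta,r)$. \citet{ACR} determined the minimax risk $\bar\Phi(b)$ on the boundary, and studied rates and adaptation for large signals; see also \citep{Ghosh}. For the classification loss, \citet{BCFG} and \citet{NR} give conditions under which BH is equivalent to the Bayes rule. The estimation of local false discovery rates under an unknown symmetric null is studied by \citet{XFISW}. All these procedures see the whole sample before deciding.

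The online literature begins with alpha-investing \citep{FS} and includes LORD \citep{JM15,JM18}, SAFFRON \citep{RZWJ} and e-LOND \citep{XR24}. These methods take valid P-values or e-values as input. \citet{GSW} work with estimated local false discovery rates and obtain asymptotic guarantees. \citet{HZKW} study a weighted regret, and use random perturbations of the levels at the price of some finite-sample inflation of the FDR. We are not aware of an earlier online procedure that controls the FDR under symmetry alone and reaches the selection boundary, nor of one that is proved to match the static risk in ratio in this sparse model, even with a known null distribution.

Several of our ingredients are borrowed. Negative statistics stand in for false discoveries as in \citep{BC}. The threshold is learned by the ML-Prod algorithm of \citet{GSE}, with a prior on the learning rate as in \citep{KE}. Our budget inequality is of alpha-investing type and, like that of SAFFRON, charges only for statistics that look null. Control of the expected supremum of the FDP was considered by \citet{XR22}, and our supermartingale argument follows the approach of \citet{KR}.

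\subsection{Content}

Section~\ref{sec:methods} defines the procedure and Section~\ref{sec:models} the models. Section~\ref{sec:perf} states the FDR guarantee, the risk bounds and the lower bounds. Section~\ref{sec:proofs} contains the proofs.

\section{Methods}\label{sec:methods}

\subsection{The LORD method}

The version of LORD analyzed in \citep{CA} starts from nonnegative numbers $\lambda_1,\lambda_2,\dots$ with sum $q$. It rejects $\HH_i$ when its P-value is at most $\lambda_{i-j}$, where $j$ is the time of the latest rejection ($j=0$ if there is none).

\subsection{The LOTS method}

We call our procedure LOTS, for Levels based On Tallied Signs. It has a level $q\in(0,1)$ and a parameter $a\in(0,1/2]$. \emph{Unless stated otherwise, $a=1/2$.} Let $\delta$ be the unique solution in $(0,1/16)$ of
\begin{equation}\label{delta}
2\delta\Big(7+\log\frac1{2\delta}\Big)=q .
\end{equation}

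\paragraph{Learning a threshold.}
To each triple $e=(j,k,l)$ of positive integers we attach a threshold, a learning rate and an initial weight,
\[
t_e=\frac kl,\qquad \theta_e=2^{-j},\qquad w_{e,0}=\frac{2^{-j}}{k(k+1)\,l(l+1)} .
\]
The initial weights sum to $1$. At time $i$, let $I_{e,i}=\IND{|X_i|\ge t_e}$ and $g_i=a\IND{X_i>0}-\IND{X_i<0}$, and compute
\begin{equation}\label{prod}
p_i=\frac{\sum_e\theta_ew_{e,i-1}I_{e,i}}{\sum_e\theta_ew_{e,i-1}},\qquad
w_{e,i}=w_{e,i-1}\big(1+\theta_eg_i(I_{e,i}-p_i)\big).
\end{equation}
The weights stay positive. The number $p_i\in[0,1]$ depends on the past and on $|X_i|$, but not on the sign of $X_i$.

\paragraph{Making a decision.}
Define the tallies
\[
S_n^+=\sum_{i\le n}p_i\IND{X_i>0},\qquad S_n^-=\sum_{i\le n}p_i\IND{X_i<0},
\]
and set
\begin{equation}\label{rho}
\rho_i=\min\big\{1,\ \delta\exp(\delta S^+_{i-1}-S^-_{i-1})\big\},\qquad \pi_i=\rho_ip_i .
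\end{equation}
Let $U_1,U_2,\dots$ be IID uniform on $[0,1]$ and independent of the data. LOTS rejects $\HH_i$ if $X_i>0$ and $U_i\le\pi_i$.

\medskip
The choice $a=1/2$ has a simple explanation. Selecting a positive signal yields a gain $g_i=1/2$. By symmetry, each selected positive null comes on average with one selected negative null, for a net gain of $1/2-1=-1/2$. Maximizing the observable gain therefore amounts to minimizing the unobservable number of errors. The damping factor $\rho_i$ protects the FDR until enough positive signs have accumulated.

\section{Models}\label{sec:models}

\subsection{Symmetric nulls}

For FDR control we assume only the following, with $\F$ fixed.
\begin{equation}\label{S}
\text{For each $i\notin\F$, the law of $X_i$ given $X_1,\dots,X_{i-1}$ is symmetric about $0$.}\tag{S}
\end{equation}
These laws may vary with $i$ and with the past, and the signals are arbitrary. When $\F$ is random, we apply \eqref{S} conditionally on $\F$.

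\subsection{Asymptotically generalized Gaussian model}

Let $\Phi$ be a continuous distribution function and $\bar\Phi=1-\Phi$. In the \emph{mixture model} $(\Phi,\eps,\mu)$, each index belongs to $\F$ independently with probability $\eps$, and $X_i=\mu\IND{i\in\F}+Z_i$. Here $\mu>0$, and the $Z_i$ are IID with law $\Phi$ and independent of $\F$. Unless stated otherwise, $\Phi$ is symmetric. Our benchmark is
\begin{equation}\label{oracle}
R_n^*=\inf_{t\in\mathbb R}R(t),\qquad R(t)=\frac{\bar\Phi(t)}{\eps}+\Phi(t-\mu).
\end{equation}

\begin{Def}[\citealp{AC}]
We call $\Phi$ asymptotically generalized Gaussian (AGG) with exponent $\gamma>0$ if $\log\bar\Phi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$.
\end{Def}

The main example is the generalized Gaussian (GG) law, with density proportional to $\exp(-|x|^\gamma/\gamma)$. It is log-concave when $\gamma\ge1$. Above the boundary we take
\begin{equation}\label{param}
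\eps=n^{-\beta},\qquad \mu=(\gamma r\log n)^{1/\gamma},\qquad\text{with $\beta\in(0,1)$ and $r>\beta$ fixed,}
\end{equation}
and let $\kappa>0$ be the exponent of \citet{RRJW}, that is, the solution of
\begin{equation}\label{kappa}
(\beta+\kappa)^{1/\gamma}+\kappa^{1/\gamma}=r^{1/\gamma}.
\end{equation}
On the boundary we take, with $b\in\mathbb R$ fixed,
\begin{equation}\label{bdry}
\eps\to0,\qquad \frac{\eps n}{\log\log n}\to\infty,\qquad \mu=\big(\gamma\log(1/\eps)\big)^{1/\gamma}+b .
\end{equation}

\section{Performance analysis}\label{sec:perf}

\subsection{Control of the FDR}

\begin{thm}[FDR control]\label{thm:fdr}
Under \eqref{S}, for any $q\in(0,1)$ and $a\in(0,1/2]$, LOTS satisfies
\[
\E\Big[\sup_{n\ge1}\fdp_n\Big]\le q .
\]
\end{thm}

In particular, the FDR is at most $q$ at any time, fixed or chosen from the data.

\begin{rem}
Randomization cannot be avoided in this generality when $q<1/2$. Suppose a deterministic rule makes its first rejection at time $i$ on the input $x_1,\dots,x_i$. Take the first $i-1$ statistics to be signals equal to $x_1,\dots,x_{i-1}$, and $X_i=\pm x_i$ to be null. Then $\fdr_i\ge1/2$.
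\end{rem}

\subsection{The performance of LOTS in the mixture model}

The following is our main result. The level does not need to tend to zero, so the same procedure is used for every $n$.

\begin{thm}[Performance bound for LOTS]\label{thm:main}
Consider a mixture model with $\Phi$ symmetric and AGG with exponent $\gamma>0$, parameterized as in \eqref{param}. Then $R_n^*=n^{-\kappa+o(1)}$, and LOTS at any fixed level $q$ satisfies the following.
\begin{enumerate}
\item[(i)] $\risk_n\le n^{-\min(\kappa,1-\beta)+o(1)}$.
\item[(ii)] If $\kappa<1-\beta$ and $\Phi$ has a bounded density, then $\risk_n\le(1+o(1))R_n^*$.
\end{enumerate}
\end{thm}

Matching lower bounds are given in Section~\ref{sec:lower}. A finer analysis of LORD under the conditions of \citep{CA} could not yield these rates.

\begin{prp}\label{prp:lord}
In the same model, LORD with $\lambda_i\propto i^{-\nu}$, $\nu>1$ fixed, at a level $q=n^{-o(1)}$ in $(0,1)$, has $\risk_n\ge(1-o(1))\lambda_1/11=n^{-o(1)}$.
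\end{prp}

We next turn to the boundary.

\begin{thm}[Risk on the boundary]\label{thm:bdry}
Consider a GG mixture model with $\gamma>1$, parameterized as in \eqref{bdry}. At any fixed level $q$, LOTS has $\fdr_n\to0$ and $\fnr_n\to\bar\Phi(b)$.
\end{thm}

\subsection{The performance of LOTS on arbitrary streams}

For a rational $t=k/l>0$ in lowest terms, let $\ell(t)=\log(3kl)$, and define
\[
N_n(t)=\#\{i\le n:X_i\le-t\},\qquad M_n(t)=\#\{i\in\F_n:X_i<t\}.
\]

\begin{thm}[Oracle inequality]\label{thm:oracle}
Assume \eqref{S}. Let $s=|\F_n|\ge1$ and let $t>0$ be rational.
\begin{enumerate}
\item[(i)] With $a=1/2$, for an absolute constant $C$,
\[
\risk_n\le\frac{C}{\delta s}\Big(\E N_n(t)+\E M_n(t)+\ell(t)+\log\frac1\delta\Big).
\]
\item[(ii)] With $a=\delta/6$, for any $\eta>0$ and a constant $C_\eta$ depending only on $\eta$,
\[
\fnr_n\le(1+\eta)\frac{\E M_n(t)}{s}+\frac{C_\eta}{\delta s}\Big(\E N_n(t)+\ell(t)+\log\frac1\delta\Big).
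\]
\end{enumerate}
\end{thm}

The right-hand sides involve only the marginal laws of the statistics. This gives the following.

\begin{cor}\label{cor}
Let $X_i=\mu_i+Z_i$, where each $Z_i$ has law $\Phi$, $\mu_i=0$ for $i\notin\F$, and $\mu_i\ge\mu$ for $i\in\F$. The following hold uniformly over such models with $|\F_n|\ge\eps n/2$.
\begin{enumerate}
\item[(i)] If \eqref{S} holds and $\Phi,\eps,\mu,q$ are as in Theorem~\ref{thm:main}, then $\risk_n\le n^{-\min(\kappa,1-\beta)+o(1)}$.
\item[(ii)] If \eqref{S} holds and $\Phi,\eps,\mu,q$ are as in Theorem~\ref{thm:bdry}, then with $a=\delta/6$ we have $\fnr_n\le\bar\Phi(b)+o(1)$.
\item[(iii)] Suppose the $Z_i$ are independent, $\Phi$ is known and AGG but possibly asymmetric, and \eqref{param} holds. Apply LOTS to the statistics $\log(\Phi(X_i)/\bar\Phi(X_i))$. Then $\risk_n\to0$ for fixed $q$. With $a=\delta/6$, we have $\fnr_n\to0$ for any level $q=n^{-o(1)}$.
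\end{enumerate}
\end{cor}

By part (iii) and Theorem~\ref{thm:fdr}, the guarantee proved for LORD in \citep{CA} holds for LOTS in every model considered there. It extends to arbitrary signal positions and to all $\gamma>0$.

\subsection{Lower bounds}\label{sec:lower}

We first confirm that the benchmarks above cannot be improved, even by static procedures. Part (ii) below is a mixture-model version of the lower bound of \citet{ACR}; we include a proof for completeness.

\begin{thm}[Static procedures]\label{thm:static}
Consider any static procedure, possibly depending on $n,\Phi,\eps,\mu$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:main}(ii), if the density is log-concave, then $\risk_n\ge(1-o(1))R_n^*$.
\item[(ii)] In the setting of Theorem~\ref{thm:bdry}, $\risk_n\ge\bar\Phi(b)-o(1)$.
\end{enumerate}
\end{thm}

Call an online procedure \emph{distribution-free at level $q$} if $\sup_n\fdr_n\le q$ whenever all hypotheses are null and the statistics are independent and symmetric. This is much less than what Theorem~\ref{thm:fdr} provides.

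\begin{thm}[Distribution-free online procedures]\label{thm:online}
Consider any online procedure that is distribution-free at level $q$.
\begin{enumerate}
\item[(i)] If $q<1/2$, then $\fnr_n\ge(1-2q-o(1))/(\eps n)$ in any mixture model with $\eps n\to\infty$.
\item[(ii)] Along some sequence $n\to\infty$ there are mixture models $(\Phi,\eps,\mu)$ and positive integers $t=O(\sqrt{\log n})$ with the following properties. The law $\Phi$ is symmetric with $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and
\[
\eps n\sim\tfrac18\log\log n,\qquad \eps nR(t)\to0,\qquad \fnr_n\ge1-q-o(1).
\]
\end{enumerate}
\end{thm}

Theorems~\ref{thm:static}(i) and \ref{thm:online}(i) show that the exponent $\min(\kappa,1-\beta)$ is optimal for every $r>\beta$ in the GG model with $\gamma\ge1$, when $q<1/2$. In Theorem~\ref{thm:online}(ii), thresholding at $t$ makes no error with probability tending to $1$, and yet the procedure does no better than rejecting everything with probability $q$. Hence the term $\ell(t)$ in Theorem~\ref{thm:oracle} cannot be replaced by $o(\ell(t))$, whatever the method.

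\begin{rem}
When $\kappa\ge1-\beta$ we determine the optimal exponent but not the constant. Also, the calibration \eqref{delta} is conservative, and we make no claim that LOTS outperforms LORD at moderate sample sizes.
\end{rem}

\section{Proofs}\label{sec:proofs}

Below, $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise.

\subsection{Proof of Theorem~\ref{thm:fdr}}

Let $d=2\delta<1/8$, and define $\Lambda_n=\sum_{i\le n}\pi_i\IND{X_i>0}$ and $A_n=\sum_{i\le n}\pi_i\IND{X_i<0}$.

\paragraph{Step 1: a budget inequality.}
We claim that, for every data sequence and every $n$,
\begin{equation}\label{budget}
A_n\le d(1+\Lambda_n).
\end{equation}
Let $\Psi(y)=e^y$ for $y\le0$ and $\Psi(y)=1+y$ for $y>0$. Let $y_i=\log\delta+\delta S_i^+-S_i^-$, so that $\rho_i=\Psi'(y_{i-1})$. Since $\log\Psi'$ is $1$-Lipschitz,
\[
\Psi(y_i)-\Psi(y_{i-1})\le
\begin{cases}
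\rho_i(e^{\delta p_i}-1)\le(e^\delta-1)\pi_i&\text{if }X_i>0,\\
-\rho_i(1-e^{-p_i})\le-(1-e^{-1})\pi_i&\text{if }X_i<0.
\end{cases}
\]
Summing, and using $\Psi(y_0)=\delta$ and $\Psi>0$, we get $(1-e^{-1})A_n\le\delta+(e^\delta-1)\Lambda_n$. As $\delta<1/16$, this implies \eqref{budget}.

\paragraph{Step 2: early discoveries.}
Let $\G_i$ be generated by $(X_j,U_j)_{j<i}$ and $|X_i|$. Then $\pi_i$ is $\G_i$-measurable. By \eqref{S}, if $i\notin\F$ and $|X_i|>0$, the sign of $X_i$ is a fair coin given $\G_i$.

Let $\tau_k\le\infty$ be the time of the $k$-th discovery, and let $v_k=V_{\tau_k}$, with $v_0=0$ and $V_\infty=\lim_nV_n$. Since $\{i\le\tau_k\}\in\G_i$, conditioning term by term and using \eqref{budget} gives
\[
\E V_{\tau_k\wedge n}\le\E A_{\tau_k\wedge n}\le d(1+\E\Lambda_{\tau_k\wedge n})=d(1+\E D_{\tau_k\wedge n})\le d(k+1).
\]
Hence $\E v_k\le d(k+1)$. With $K=\lfloor1/d\rfloor$, summation by parts yields
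\begin{equation}\label{early}
\E\sup_{n:D_n\le K}\fdp_n\le\E\sum_{k=1}^K\frac{v_k-v_{k-1}}k
=\frac{\E v_K}K+\sum_{k=1}^{K-1}\frac{\E v_k}{k(k+1)}\le d\Big(2+\log\frac1d\Big).
\end{equation}

\paragraph{Step 3: late discoveries.}
We check that
\[
W_n=(3/2)^{V_n}\,2^{d\Lambda_n-A_n}\,e^{-3dD_n/4}
\]
is a supermartingale. Write $\pi=\pi_i$. Suppose first that $i\in\F$. If $X_i\le0$, then $W_i\le W_{i-1}$. If $X_i>0$, the average of $W_i/W_{i-1}$ over $U_i$ is $2^{d\pi}(1-\pi(1-e^{-3d/4}))$. This is at most $1$, because $1-e^{-3d/4}\ge d\log2$ for $d\le1/8$.

Suppose now that $i\notin\F$. If $X_i=0$, then $W_i=W_{i-1}$. Otherwise,
\[
\E[W_i/W_{i-1}\mid\G_i]=f(\pi):=\tfrac12\,2^{d\pi}\Big(1+\pi\big(\tfrac32e^{-3d/4}-1\big)\Big)+\tfrac12\,2^{-\pi}.
\]
The function $f$ is convex on $[0,1]$ since $\frac32e^{-3d/4}\ge1$. Also $f(0)=1$ and $f(1)=\frac34 2^de^{-3d/4}+\frac14\le1$. So $f(\pi)\le1$.

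By Ville's inequality, $\xi=\sup_{n\ge0}\log W_n\ge0$ satisfies $\P(\xi>x)\le e^{-x}$, and so $\E\xi\le1$. By \eqref{budget}, $V_n\log(3/2)\le\frac34dD_n+d\log2+\xi$ for all $n$. Since $D_n>K$ implies $1/D_n<d$,
\[
\E\sup_{n:D_n>K}\fdp_n\le d\,\frac{3/4+d\log2+1}{\log(3/2)}\le5d,
\]
where an empty supremum is $0$. Adding \eqref{early} and recalling \eqref{delta} completes the proof.

\subsection{Errors of the learning step}

Define
\[
\tilde V_n=\sum_{i\le n,\,i\notin\F}p_i\IND{X_i>0},\qquad
\tilde M_n=\sum_{i\in\F_n}\big(1-p_i\IND{X_i>0}\big).
\]
Given the data and $\F$, these are the expected numbers of false rejections and of misses for the rule obtained by replacing every $\rho_i$ with $1$. Also let $V_n(t)=\#\{i\le n:i\notin\F,\ X_i\ge t\}$.

\begin{prp}\label{prp:regret}
Let $t>0$ be rational, $\theta\in\{1/2,1/4,\dots\}$ and $L=\theta^{-1}(\log(1/\theta)+2\ell(t))$. For every data sequence, every set $\F$ and every $n$,
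\begin{multline}\label{regret}
(1-\theta)S_n^--a(1+\theta)\tilde V_n+a(1-\theta)\tilde M_n\\
\le(1+\theta)N_n(t)-a(1-\theta)V_n(t)+a(1+\theta)M_n(t)+L .
\end{multline}
\end{prp}

\begin{proof}
We begin with the argument of \citet[Theorem~1]{GSE}. By the definition of $p_i$, the update \eqref{prod} preserves the total weight, so $w_{e,n}\le1$ for all $e$. Take the triple $e$ with $\theta_e=\theta$ and $t_e=t$ in lowest terms. Write $I_i=I_{e,i}$ and $z_i=g_i(I_i-p_i)\in[-1,1]$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\sum_{i\le n}(z_i-\theta z_i^2)\le\theta^{-1}\log(1/w_{e,0})\le L .
\]
Now $(I_i-p_i)^2$ is at most $I_i+p_i$, and also at most $(1-I_i)+(1-p_i)$. Together with $a^2\le a$, this gives
\[
z_i-\theta z_i^2\ge
\begin{cases}
(1-\theta)p_i-(1+\theta)I_i&\text{if }X_i<0,\\
a(1-\theta)I_i-a(1+\theta)p_i&\text{if }X_i>0,\ i\notin\F,\\
a(1-\theta)(1-p_i)-a(1+\theta)(1-I_i)&\text{if }X_i>0,\ i\in\F,
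\end{cases}
\]
while $z_i=0$ if $X_i=0$. We sum these bounds. For each signal with $X_i\le0$ we also add the negative number $a(1-\theta)-a(1+\theta)$ to the lower bound, since such a signal contributes $1$ to both $\tilde M_n$ and $M_n(t)$. The result is \eqref{regret}.
\end{proof}

Under \eqref{S}, the process $Y_n=\sum_{i\le n,\,i\notin\F}p_i\operatorname{sign}(X_i)$ is a centered martingale, and
\begin{equation}\label{mirror}
\tilde V_n\le S_n^-+Y_n,\qquad \E\tilde V_n\le\E S_n^-,\qquad \E Y_n^2\le2\E S_n^- .
\end{equation}
For $a=1/2$, inserting the first of these in \eqref{regret} with $\theta=1/8$ gives
\begin{equation}\label{crude}
S_n^-+\tilde M_n\le C\big(N_n(t)+M_n(t)+\ell(t)\big)+\tfrac95Y_n .
\end{equation}
In a mixture model, for any $n'\le n$, we have $\E N_{n'}(t)\le n'\bar\Phi(t)$, $\E V_{n'}(t)=(1-\eps)n'\bar\Phi(t)$ and $\E M_{n'}(t)=\eps n'\Phi(t-\mu)$. For $a=1/2$, we multiply \eqref{regret} by $2$, take expectations and use \eqref{mirror}, to obtain
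\begin{equation}\label{sharp}
(1-3\theta)\E(S_{n'}^-+\tilde M_{n'})\le(1+3\theta+\eps)\,\eps n'R(t)+2L .
\end{equation}

\subsection{Errors of the decision step}

Let $Q_n=\sum_{i\le n}(1-\rho_i)p_i\IND{X_i>0}$. Given the data and $\F$, the decisions of LOTS are independent, and
\begin{equation}\label{cond}
\E[V_n\mid X,\F]\le\tilde V_n,\qquad \E[M_n\mid X,\F]\le\tilde M_n+Q_n .
\end{equation}
Let $m$ be the largest $i\le n$ with $\rho_i<1$, which exists because $\rho_1=\delta$. By \eqref{rho},
\begin{equation}\label{Q}
Q_n\le1+S_{m-1}^+,\qquad \delta S_{m-1}^+<S_{m-1}^-+\log(1/\delta).
\end{equation}

Finally we relate the risk to the number of errors $H_n=V_n+M_n$. If $|\F_n|\ge1$ and $x=H_n/|\F_n|$, then
\begin{equation}\label{hamming}
\frac x{1+x}\le\fdp_n+\fnp_n\le\min(2x,\ x+x^2).
\end{equation}
Indeed, $D_n=V_n+|\F_n|-M_n$. The lower bound holds because $D_n$ and $|\F_n|$ are both at most $|\F_n|+H_n$. For the upper bound, the identity $D_n\fdp_n=V_n$ gives $|\F_n|\fdp_n\le V_n+M_n\fdp_n$. This implies first $\fdp_n\le x$, and then $\fdp_n\le V_n/|\F_n|+x^2$.

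\subsection{Proof of Theorem~\ref{thm:oracle}}

For (i), combine \eqref{hamming}, \eqref{cond}, \eqref{mirror} and \eqref{Q} to get
\[
\risk_n\le\frac2s\E(S_n^-+\tilde M_n+Q_n)\le\frac C{\delta s}\Big(\E(S_n^-+\tilde M_n)+\log\frac1\delta\Big),
\]
and take expectations in \eqref{crude}.

For (ii), choose a dyadic $\theta\le1/4$ with $(1+\theta)/(1-\theta)\le1+\eta$. Since $a(1+\theta)\le1-\theta$, the first two terms of \eqref{regret} have a nonnegative total expectation by \eqref{mirror}. Therefore
\[
\E\tilde M_n\le(1+\eta)\E M_n(t)+\frac{C_\eta}\delta\big(\E N_n(t)+\ell(t)\big).
\]
As \eqref{regret} is deterministic, we may also apply it at time $m-1$, with $\theta=1/2$ and with the empty set in place of $\F$. Because $3a=\delta/2$, this gives
\[
S_{m-1}^-\le\tfrac\delta2S_{m-1}^++3N_n(t)+12\ell(t).
\]
Then \eqref{Q} yields $Q_n\le C\delta^{-1}(N_n(t)+\ell(t)+\log(1/\delta))$, and we conclude with \eqref{cond}.

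\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}

In (i) and (ii) we have $\E N_n(t)/|\F_n|\le2\bar\Phi(t)/\eps$ and $\E M_n(t)/|\F_n|\le\Phi(t-\mu)$. It remains to choose $t$ in Theorem~\ref{thm:oracle}.

(i) Let $t_0=(\gamma(\beta+\kappa)\log n)^{1/\gamma}$, so that $\mu-t_0=(\gamma\kappa\log n)^{1/\gamma}$ by \eqref{kappa}. By symmetry and the AGG property, both terms of $R(t)$ equal $n^{-\kappa+o(1)}$ at $t=\lceil t_0\rceil$. Since $\ell(t)=O(\log\log n)$, the claim follows. One term of $R$ is nonincreasing and the other is nondecreasing, so this also shows that $R_n^*=n^{-\kappa+o(1)}$.

(ii) Let $u=(\gamma\log(1/\eps))^{1/\gamma}$. For a GG law, $\log\bar\Phi(x)=-x^\gamma/\gamma+O(\log x)$ as $x\to\infty$. As $\gamma>1$, for each fixed $x>0$,
\begin{equation}\label{steep}
\bar\Phi(u+x)/\eps\to0,\qquad \bar\Phi(u-x)/\eps\to\infty .
\end{equation}
For a fixed integer $l$, a multiple $t$ of $1/l$ in $[u+1/l,u+2/l]$ has $\ell(t)=O(\log\log n)$. Letting $l\to\infty$ slowly enough, we obtain rationals $t=t_n$ such that
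\begin{equation}\label{tn}
\bar\Phi(t)/\eps\to0,\qquad \Phi(t-\mu)\to\bar\Phi(b),\qquad \ell(t)=o(\eps n).
\end{equation}
Apply Theorem~\ref{thm:oracle}(ii), and let $n\to\infty$ and then $\eta\to0$.

(iii) The transformed statistics are independent. They are standard logistic under the null and stochastically larger otherwise, so \eqref{S} holds. Fix $\beta<r_1<r_2<r$ and take $t=\lceil r_1\log n\rceil$. Then $\E N_n(t)\le n^{1-r_1}$ and $\ell(t)=O(\log\log n)$. For large $n$, the transformed statistic exceeds $t$ whenever $X_i\ge(\gamma r_2\log n)^{1/\gamma}$. Hence $\E M_n(t)/|\F_n|\le\Phi((\gamma r_2\log n)^{1/\gamma}-\mu)\to0$. Both claims follow from Theorem~\ref{thm:oracle}, since $q=n^{-o(1)}$ implies $\delta=n^{-o(1)}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $s=\eps n$. In this proof, constants may depend on $q$. The order of $R_n^*$ was found in Section~\ref{sec:cor}. Part (i) follows from Corollary~\ref{cor}(i) by conditioning on $\F$, since $\P(|\F_n|<s/2)\le4/s$.

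For (ii), let $h=sR_n^*=n^{1-\beta-\kappa+o(1)}$, so that $\log n=o(h)$ and $h=o(s)$. Any $t$ with $R(t)<1/2$ lies in $(0,\mu)$. Take a near-minimizer of $R$ and round it up to a multiple of $1/n$. Since the density is bounded, this increases $R$ by $O(1/n)=o(R_n^*)$ at most. We thus have a rational $t>0$ with
\[
sR(t)\sim h,\qquad \ell(t)=O(\log n)=o(h).
\]
Fix $\eta\in(0,1)$ and let $n'=\lceil\eta n\rceil$. Since $\theta$ can be taken arbitrarily small in \eqref{sharp},
\begin{equation}\label{first}
\E(S_n^-+\tilde M_n)\le(1+o(1))h,\qquad \E S_{n'}^-\le(\eta+o(1))h .
\end{equation}

\paragraph{Step 1: second moments.}
The variables $N_n(t)$ and $M_n(t)$ are binomial with means $O(h)$, and $\E Y_n^2=O(h)$ by \eqref{mirror} and \eqref{first}. By \eqref{crude}, $S_n^-+\tilde M_n$ has second moment $O(h^2)$. The same is then true of $\tilde V_n$ by \eqref{mirror}, and of $Q_n$ by \eqref{Q}. Given the data and $\F$, $H_n$ is a sum of independent Bernoulli variables, so its conditional variance is at most its conditional mean. Hence \eqref{cond} gives $\E H_n^2=O(h^2)$.

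\paragraph{Step 2: the damping is negligible.}
If $m\le n'$, then $Q_n\le C(1+S_{n'}^-)$ by \eqref{Q}. If $m>n'$, then by \eqref{Q} again,
\[
|\F_{n'}|\le S_{n'}^++\tilde M_{n'}\le S_{m-1}^++\tilde M_n\le C(1+S_n^-)+\tilde M_n .
\]
The left-hand side is $(\eta+o_P(1))s$ and the right-hand side is $O_P(h)=o_P(s)$. So $\P(m>n')\to0$, and by the Cauchy--Schwarz inequality,
\[
\E Q_n\le C(1+\E S_{n'}^-)+\big(\E Q_n^2\big)^{1/2}\P(m>n')^{1/2}\le(C\eta+o(1))h .
\]
Since $C$ does not depend on $\eta$, we get $\E Q_n=o(h)$. With \eqref{cond}, \eqref{mirror} and \eqref{first}, it follows that $\E H_n\le(1+o(1))h$.

\paragraph{Step 3: conclusion.}
We use \eqref{hamming} on the event $|\F_n|\ge(1-\eta)s$, and Chebyshev's inequality for its complement. This gives
\[
\risk_n\le\frac{\E H_n}{(1-\eta)s}+\frac{\E H_n^2}{(1-\eta)^2s^2}+\frac2{\eta^2s}
\le\frac{1+o(1)}{1-\eta}\cdot\frac hs .
\]
As $h/s=R_n^*$ and $\eta$ is arbitrary, the theorem is proved.

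\subsection{Proof of Theorem~\ref{thm:static}}

Let $s=\eps n$ and, for $\eta\in(0,1]$,
\[
B(\eta)=\inf_t\big\{\eta(1-\eps)\bar\Phi(t)/\eps+\Phi(t-\mu)\big\}.
\]

\begin{prp}\label{prp:bayes}
In a mixture model where $\Phi$ has a positive log-concave density $\phi$, every static procedure satisfies $\E(\eta V_n+M_n)\ge sB(\eta)$. If $sB(\eta)\to\infty$, then also $\eta V_n+M_n\ge(1-o_P(1))sB(\eta)$.
\end{prp}

\begin{proof}
Let $f_i=\P(i\in\F\mid X_i)$. Condition on the data and on the randomization of the procedure. Then $\eta V_n+M_n$ is a sum of independent variables with values in $[0,1]$, so its conditional variance is at most its conditional mean. That mean is at least $\sum_{i\le n}\min\{\eta(1-f_i),f_i\}$. The terms of this last sum are IID, lie in $[0,1]$, and have expectation
\[
\int\min\{\eta(1-\eps)\phi(x),\ \eps\phi(x-\mu)\}\,dx=\eps B(\eta),
\]
because $\phi(x-\mu)/\phi(x)$ is nondecreasing. This proves the first claim. The second follows from Chebyshev's inequality, applied once to the IID sum and once conditionally.
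\end{proof}

For part (i), note that a symmetric log-concave density with unbounded support is positive. Since $B(1)\ge(1-\eps)R_n^*$ and $sR_n^*\to\infty$, Proposition~\ref{prp:bayes} gives $H_n/|\F_n|\ge(1-o_P(1))R_n^*$. The claim follows from \eqref{hamming} and $R_n^*\to0$.

For part (ii), let $u$ be as in \eqref{steep} and fix $x>0$. The first term in $B(\eta)$ tends to infinity uniformly over $t\le u-x$, and the second is at least $\bar\Phi(b+x)$ for $t\ge u-x$. Therefore
\begin{equation}\label{Beta}
B(\eta)\ge\bar\Phi(b)-o(1)\quad\text{for each fixed }\eta\in(0,1].
\end{equation}
Thus, with probability tending to $1$, we have $\eta V_n+M_n\ge(\bar\Phi(b)-o(1))s$ and $|\F_n|=(1+o(1))s$. On this event, if $V_n\ge s/\sqrt\eta$, then $\fdp_n\ge V_n/(V_n+|\F_n|)\ge1-\sqrt\eta-o(1)$. Otherwise $\fnp_n\ge\bar\Phi(b)-\sqrt\eta-o(1)$. We conclude by letting $\eta\to0$.

\subsection{Proof of Theorem~\ref{thm:bdry}}

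Let $s=\eps n$ and take $t$ as in \eqref{tn}. By \eqref{sharp},
\[
\E(S_n^-+\tilde M_n)\le(\bar\Phi(b)+o(1))s .
\]
On the other hand, apply Proposition~\ref{prp:bayes} to the rule in which every $\rho_i$ is replaced with $1$. With \eqref{mirror} and \eqref{Beta}, this gives
\[
\E(\tfrac12S_n^-+\tilde M_n)\ge\E(\tfrac12\tilde V_n+\tilde M_n)\ge(\bar\Phi(b)-o(1))s .
\]
Subtracting, we find $\E S_n^-=o(s)$. By \eqref{mirror}, \eqref{cond} and \eqref{Q}, the variables $\tilde V_n$, $V_n$ and $Q_n$ are all $o_P(s)$.

Next, \eqref{regret} implies
\[
(1-\theta)\tilde M_n\le(1+\theta)\big(\tilde V_n+2N_n(t)+M_n(t)\big)+2L .
\]
By \eqref{tn}, $N_n(t)=o_P(s)$, $M_n(t)=(\bar\Phi(b)+o_P(1))s$, and $L=o(s)$ for fixed $\theta$. As $\theta$ is arbitrarily small, $\tilde M_n\le(\bar\Phi(b)+o_P(1))s$. The same bound holds for $M_n$ by \eqref{cond}, since its conditional variance is at most $|\F_n|$.

Hence $\fnp_n\le\bar\Phi(b)+o_P(1)$. Also $D_n\ge|\F_n|-M_n\ge(\Phi(b)-o_P(1))s$, so that $\fdp_n=o_P(1)$. Both proportions are bounded, so $\fdr_n\to0$ and $\limsup\fnr_n\le\bar\Phi(b)$. Theorem~\ref{thm:static}(ii) supplies the reverse inequality.

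\subsection{Proof of Theorem~\ref{thm:online}}

Let $T$ be the time of the first rejection. When all hypotheses are null, $\fdr_n=\P(T\le n)$. So $\P(T<\infty)\le q$ for any stream of independent symmetric statistics.

(i) Condition on $\F$, and let $i$ be its smallest element. Replace the law of $X_i$ by the average of that law and its reflection. Then $X_1,\dots,X_i$ are independent and symmetric, so $\HH_i$ is rejected with probability at most $q$. The original law of $(X_1,\dots,X_i)$ is at most twice the new one. Under the original law, $\HH_i$ is therefore missed with probability at least $1-2q$. Hence
\[
\fnr_n\ge(1-2q)\E\big[\IND{\F_n\ne\emptyset}/|\F_n|\big]\ge\frac{1-2q-o(1)}{\eps n}.
\]

(ii) We build one null stream that imitates many mixture models, each on its own time scale. Let $J\to\infty$, and set
\[
s=\tfrac14\log J,\qquad \eps_j=e^{-16j^2},\qquad n_j=\lceil s/\eps_j\rceil .
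\]
Let $G_x$ be the uniform law on $[x-1,x+1]$. Identifying laws with their distribution functions, define the symmetric laws
\[
\Phi_j=G_0+\sum_{k=J}^{j-1}\eps_k(G_{4k}+G_{-4k}-2G_0),\qquad J\le j\le2J .
\]
They satisfy the required tail bound. For $0\le x\le1$, we have $\bar\Phi_j(x)\le1/2\le e^{-x^2/2}$. For $x>1$, let $k\ge J$ be the smallest integer with $4k+1\ge x$; then $\bar\Phi_j(x)\le2\eps_k\le e^{-(4k+1)^2/2}\le e^{-x^2/2}$.

The $J$ events $E_j=\{n_{j-1}<T\le n_j\}$, $J\le j<2J$, are disjoint. So one of them has probability at most $1/J$ for an IID stream with law $\Phi_{2J}$. Fix such a $j$ and consider the mixture model
\[
n=n_j,\qquad \Phi=\Phi_j,\qquad \eps=\eps_j,\qquad \mu=4j,
\]
with $t=4j-2$. As $\log n\sim16j^2$, we have $t=O(\sqrt{\log n})$ and $\eps n\sim s\sim\frac18\log\log n$. Moreover $\bar\Phi(t)=0$ and $\Phi(t-\mu)\le2\eps_J$, so $\eps nR(t)\to0$.

In this model the statistics are IID with law $P=(1-\eps_j)\Phi_j+\eps_j\Phi_j(\cdot-4j)$. The total variation distance from $P$ to $\Phi_j$ is at most $\eps_j$, and therefore
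\[
\P(T\le n_{j-1})\le q+\eps_jn_{j-1}=q+o(1).
\]
Let $P'=\Phi_j+\eps_j(G_{4j}-G_0)$. Since $\Phi_j$ is within $4\eps_J$ of $G_0$ in total variation, $P$ is within $8\eps_j\eps_J$ of $P'$. The density of $P'$ with respect to $\Phi_{2J}$ is at most $1$ outside $[-1,1]$. On $[-1,1]$, for large $J$, it equals
\[
1+\frac{\eps_j+2\sum_{j<k<2J}\eps_k}{1-2\sum_{J\le k<2J}\eps_k}\le1+2\eps_j .
\]
The event $E_j$ is determined by the first $n_j$ statistics and the randomization of the procedure. Consequently,
\[
\P(E_j)\le8n_j\eps_j\eps_J+\frac{(1+2\eps_j)^{n_j}}J\le o(1)+\frac{e^{2s+2}}J=o(1).
\]
So with probability at least $1-q-o(1)$ there is no rejection by time $n$. Since $\F_n\ne\emptyset$ with probability tending to $1$, we conclude that $\fnr_n\ge1-q-o(1)$.

\subsection{Proof of Proposition~\ref{prp:lord}}

Let $s=\eps n$, and extend the IID stream beyond time $n$. Let $\xi_k$ indicate that the hypothesis following the $k$-th discovery is null and has a P-value at most $\lambda_1$; such a hypothesis is falsely rejected. If there is no $k$-th discovery, let $\xi_k$ be an independent Bernoulli variable with mean $(1-\eps)\lambda_1$. The $\xi_k$ are then IID with that mean.

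Since $s\lambda_1\to\infty$, with probability tending to $1$ we have $\sum_{k\le s/4}\xi_k\ge s\lambda_1/5$ and $s/2\le|\F_n|\le2s$. On this event, if $D_n\le s/4$, then $\fnp_n\ge1/2$. Otherwise $V_n\ge s\lambda_1/5$, and $\fdp_n\ge V_n/(V_n+|\F_n|)\ge\lambda_1/11$. This proves the proposition.

\end{document}
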